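# Minimal explicit descriptions of parametric AE-solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear systems $A(p)x=b(p)$ that depend affine-linearly on interval parameters. We study descriptions of their AE-solution sets by Oettli–Prager type inequalities for polynomial combinations of the equations. Hladík and Popova asked how a minimal set of describing inequalities can be obtained. We answer this question for descriptions of the above form that are valid for all interval data.

Suppose first that only the interior of the solution set is required, as in inner estimation. After a preliminary rank reduction, the minimal set is then unique up to polynomial factors and has one explicit inequality for each hyperplane of a matroid. Under a rank condition, the same set is a minimal exact description. This proves that the known descriptions of the symmetric and skew-symmetric solution sets are optimal. In general, the least size of an exact description is not computable, even for $n=12$ unknowns, but for rational data we construct a description at most $n+1$ times larger. When both quantifiers occur, the minimization remains undecidable if the parameter box is fixed.

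*Keywords:* linear equations, dependent interval parameters, AE-solution set, explicit description, inner estimation, undecidability.

*MSC:* 65G40, 15A06, 03D35

## 1. Introduction

Throughout, $\mathbb R[x]$ and $\mathbb R(x)$ stand for the polynomials and the rational functions in $x=(x_1,\dots,x_n)^\top$, and $e_i$ for the $i$-th unit vector. A compact interval $\boldsymbol a$ has midpoint $a^c$ and radius $a^\Delta$, and a box is a vector of such intervals. We deal with $m$ equations

$$A(p)x=b(p),\qquad A(p)=A_0+\sum_{k=1}^K p_kA_k,\qquad b(p)=b_0+\sum_{k=1}^K p_kb_k, \tag{1}$$

where $p$ ranges over a box $\boldsymbol p$ with positive radii. The parameters with indices in $\mathcal E=\{1,\dots,\kappa\}$ are existential, and those with indices in $\mathcal A=\{\kappa+1,\dots,K\}$ are universal. The AE-solution set is the closed set

$$\Sigma=\{x\in\mathbb R^n\mid(\forall p_{\mathcal A}\in\boldsymbol p_{\mathcal A})(\exists p_{\mathcal E}\in\boldsymbol p_{\mathcal E})(A(p)x=b(p))\}. \tag{2}$$

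For $\mathcal A=\emptyset$ it is called the united solution set. Put

$$g_k(x):=A_kx-b_k,\qquad r(x):=A(p^c)x-b(p^c),\qquad G(x):=(g_1(x),\dots,g_\kappa(x)).$$

We call $G$ the *dependency matrix*. Any $m\times\kappa$ matrix with affine entries can occur. The parameter $p_k$ has *rank one* if the matrix $(A_k,b_k)$ has rank one.

A *multiplier* is a vector $w\in\mathbb R[x]^m$. It combines the equations into one, and therefore every $x\in\Sigma$ satisfies

$$|w(x)^\top r(x)|+\sum_{k\in\mathcal A}p_k^\Delta|w(x)^\top g_k(x)|\le\sum_{k\in\mathcal E}p_k^\Delta|w(x)^\top g_k(x)|. \tag{3}$$

For a finite set $W$ of multipliers, let $\Sigma_W\supseteq\Sigma$ be the set of points satisfying (3) for all $w\in W$.

The multipliers $e_1,\dots,e_m$ give the Oettli–Prager theorem [1] and its extension to systems in which each existential parameter occurs in one equation [2]. Other systems have been treated by Fourier–Motzkin elimination [3, 4, 5]. Eliminating a parameter between two equations multiplies each by the coefficient of that parameter in the other, which is how polynomial multipliers arise. This process generates many superfluous inequalities. Shorter descriptions of the symmetric and skew-symmetric solution sets, with linear multipliers, are due to M. Hladík [6] and G. Mayer [7]. The infinite family of all constant multipliers describes every united solution set [8]. Recently, R. A. Anderson and G. Montúfar [9] obtained finite descriptions from zonotope facets and a stratification by rank. We know of no general lower bound on the number of inequalities, and of no proof that the descriptions in [6, 7] are shortest.

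M. Hladík and E. D. Popova [10] compute inner boxes of $\Sigma$ from an explicit description. They close with the open problem of obtaining a minimal set of describing inequalities in general. Counting makes sense only if the form of the inequalities is prescribed, because nested absolute values can merge any finite system into one inequality. We use the form (3). As in the classical descriptions, we ask for formulas that remain valid when the interval data change.

**Definition 1.** A finite set $W$ of multipliers is

- an *exact description* for $G$ if $\Sigma_W=\Sigma$,
- an *inner description* for $G$ if $\operatorname{int}\Sigma_W=\operatorname{int}\Sigma$,

for every system (1) with dependency matrix $G$ and every box $\boldsymbol p$. The least cardinality of an exact description is denoted by $N(G)$.

Both sets are closed, so they have the same interior exactly when they contain the same boxes with nonempty interior. Thus an inner description is all that inner estimation needs.

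In this work we solve the problem in both senses. Section 2 gives a pointwise criterion for exactness. In Section 3 we reduce inner estimation to the case where $G$ has rank $m$ over $\mathbb R(x)$. We then find the minimal inner description and prove that it is unique up to polynomial factors (Theorem 1). Under a further rank condition it is also a minimal exact description (Theorem 2).

In Section 4 we prove that no algorithm finds minimal exact descriptions in general (Theorem 3). For rational data we give an algorithm that is within a factor $n+1$ of the minimum (Theorem 4). The undecidability proof builds on the encoding of Diophantine equations in cell complexes by Čadek et al. [11], and on its version for vector bundles by Manin and Weinberger [12]. The new step is to force a prescribed vector bundle into every description of a linear system.

Section 5 allows the multipliers to depend on a fixed box. For AE-solution sets with both quantifiers, the problem is again undecidable (Theorem 5). Examples follow in Section 6.

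## 2. Pointwise Criterion

Fix $x$ and $p_{\mathcal A}$. A suitable $p_{\mathcal E}$ exists if and only if $r(x)+\sum_{k\in\mathcal A}(p_k-p_k^c)g_k(x)$ lies in the zonotope $\sum_{k\in\mathcal E}[-p_k^\Delta,p_k^\Delta]g_k(x)$. The support function of this zonotope is the right-hand side of (3). Maximizing over $p_{\mathcal A}$ gives, as in [8],

$$x\in\Sigma\iff\text{(3) holds at $x$ for all }w\in\mathbb R^m. \tag{4}$$

An *elementary vector* of $M\in\mathbb R^{m\times\kappa}$ is a nonzero vector of its row space whose support is minimal under inclusion. We use three standard facts [13].

- A vector of the row space whose support is contained in that of an elementary vector $c$ is a multiple of $c$.
- A vector $w^\top M\ne0$ is elementary if and only if the columns orthogonal to $w$ have rank $\operatorname{rank}M-1$.
- Every vector of the row space is a *conformal* sum of elementary vectors, that is, a sum without cancellation in any coordinate.

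**Definition 2.** A finite subset of $\mathbb R^m$ is *complete* for $M$ if

(C1) it contains a basis of $\{w\mid w^\top M=0\}$, and

(C2) every elementary vector of $M$ is a multiple of $w^\top M$ for some member $w$.

A complete set spans $\mathbb R^m$. The least size of a complete set, denoted by $\nu(M)$, equals $m-\operatorname{rank}M$ plus the number of supports of elementary vectors.

**Lemma 1.** *Let $c$ be an elementary vector of $M$, and put $r_c:=M\operatorname{sgn}(c)^\top$. Then $(1+\varepsilon)r_c\notin M[-1,1]^\kappa$ for all $\varepsilon>0$. If $w^\top M$ is not a multiple of $c$, then $|w^\top r_c|<\|w^\top M\|_1$.*

*Proof.* Write $c=\bar w^\top M$. Then $\bar w^\top r_c=\|c\|_1>0$ is the maximum of $\bar w^\top$ on $M[-1,1]^\kappa$, which gives the first claim. If $w^\top M$ is not a multiple of $c$, it has a nonzero entry outside the support of $c$. That entry contributes to $\|w^\top M\|_1$ but not to $w^\top r_c$. □

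Write $W(x):=\{w(x)\mid w\in W\}$.

**Proposition 1.** *If $W(x)$ is complete for $G(x)$, then $x\in\Sigma_W$ is equivalent to $x\in\Sigma$. The set $W$ is an exact description if and only if $W(x)$ is complete for $G(x)$ at every $x\in\mathbb R^n$.*

*Proof.* Let $W(x)$ be complete and $x\in\Sigma_W$. By (C1), the vectors $r(x)$ and $g_k(x)$, $k\in\mathcal A$, lie in the range of $G(x)$. Hence both sides of (3), as functions of $w\in\mathbb R^m$, depend only on $w^\top G(x)$. By (C2), the inequality holds when $w^\top G(x)$ is elementary. Its left-hand side is subadditive, and its right-hand side is additive on conformal sums. So it holds for all $w$, and $x\in\Sigma$ by (4).

Conversely, suppose that $W(x)$ is not complete for $M=G(x)$. Take $\mathcal A=\emptyset$ and $\boldsymbol p=[-1,1]^\kappa$. We can prescribe $r(x)$ by the choice of $b_0$.

If (C1) fails, there is a vector outside the range of $M$ that is orthogonal to all $w\in W(x)$ with $w^\top M=0$. Let $r(x)$ be a small nonzero multiple of it. If (C2) fails for $c$, let $r(x)=(1+\varepsilon)r_c$ with small $\varepsilon>0$ and use Lemma 1. In both cases $x\in\Sigma_W\setminus\Sigma$. □

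## 3. Canonical Inequalities

### 3.1. Inner descriptions

Two closed sets that agree on a dense open subset of $\mathbb R^n$ have the same interior. We use this first to remove rank deficiency.

**Proposition 2.** *Let $\rho$ be the rank of $G$ over $\mathbb R(x)$. If $(g_0,\dots,g_K)$ has larger rank, then $\operatorname{int}\Sigma=\emptyset$. Otherwise, keeping only $\rho$ equations on which $G$ has rank $\rho$ does not change $\operatorname{int}\Sigma$.*

*Proof.* At $x\in\Sigma$, all of $g_0(x),\dots,g_K(x)$ lie in the range of $G(x)$. So all minors of order $\rho+1$ of $(g_0,\dots,g_K)$ vanish on $\Sigma$, which proves the first claim.

In the second case, consider the dense open set where the chosen rows of $G(x)$ are independent. There the other equations are linear combinations of the chosen ones, for every $p$. □

For the rest of this section, let $G$ have rank $m$ over $\mathbb R(x)$. A *hyperplane* of $G$ is a maximal set $H\subseteq\mathcal E$ whose columns have rank $m-1$ over $\mathbb R(x)$. Let $h(G)$ be the number of hyperplanes.

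Given $H$, take $m-1$ independent columns in it and form the vector of their signed maximal minors. Dividing by the greatest common divisor of its entries gives the *canonical multiplier* $w_H$. By unique factorization, every polynomial vector orthogonal to the columns in $H$ equals $fw_H$ for some $f\in\mathbb R[x]$. In particular, $w_H$ is unique up to a real factor. Moreover, $H=\{k\in\mathcal E\mid w_H^\top g_k=0\}$.

Let $W^*$ be the set of all $w_H$. It is computed by determinants and greatest common divisors alone.

**Lemma 2.** *If $G(x)$ has rank $m$ at a point $x$, then $W^*(x)$ is complete for $G(x)$.*

*Proof.* Condition (C1) is void. Let $\bar w^\top G(x)$ be elementary, and choose $m-1$ independent columns of $G(x)$ orthogonal to $\bar w$. They are also independent over $\mathbb R(x)$, so they lie in a hyperplane $H$. Their vector of signed maximal minors has the form $fw_H$. At $x$ it is a nonzero multiple of $\bar w$, and hence so is $w_H(x)$. □

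**Theorem 1.** *Let $G$ have rank $m$ over $\mathbb R(x)$.*

1. *For any nonzero polynomials $f_H$, the multipliers $f_Hw_H$ form an inner description.*
2. *Suppose that $\operatorname{int}\Sigma_W=\operatorname{int}\Sigma$ for one system with dependency matrix $G$ and all boxes $\boldsymbol p$. Then $W$ contains a nonzero polynomial multiple of every $w_H$.*

*Thus a minimal inner description has $h(G)$ members and is unique up to polynomial factors.*

*Proof.* 1. By Lemma 2 and Proposition 1, the two sets agree wherever $G(x)$ has rank $m$ and all $f_H(x)\ne0$. These points form a dense open set.

2. Discard the zero multiplier, and suppose that no member of $W$ is a multiple of $w_H$. Choose $x_0$ at which no nonzero minor of $G$ vanishes and each $w(x_0)$, $w\in W$, is linearly independent of $w_H(x_0)$. Then $c:=w_H(x_0)^\top G(x_0)$ is elementary. Since $G(x_0)$ has rank $m$, no $w(x_0)^\top G(x_0)$ is a multiple of $c$.

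Take $p_k^\Delta=1$ for $k\in\mathcal E$. As $G(x_0)$ is onto, we can choose the midpoints so that $r(x_0)=(1+\varepsilon)r_c$. By Lemma 1, $x_0\notin\Sigma$. If $\varepsilon$ and the radii of the universal parameters are small, all inequalities of $W$ hold strictly at $x_0$. Hence $x_0\in\operatorname{int}\Sigma_W$, a contradiction. □

### 3.2. Exact descriptions

For a parameter of rank one, $g_k(x)=\ell_k(x)d_k$ with an affine function $\ell_k$ and a constant vector $d_k$. Let $\hat G$ arise from $G$ by replacing each such column with $d_k$.

**Theorem 2.** *If $\hat G(x)$ has rank $m$ for every $x\in\mathbb R^n$, then $W^*$ is an exact description and $N(G)=h(G)$.*

*Proof.* The matrices $G$ and $\hat G$ have the same canonical multipliers. By Lemma 2, $W^*(x)$ is complete for $\hat G(x)$ at every $x$. The right-hand side of (3) is a nonnegatively weighted sum of the absolute values of the entries of $w^\top\hat G(x)$. It is therefore additive on conformal sums in the row space of $\hat G(x)$, and $\Sigma_{W^*}=\Sigma$ follows as in Proposition 1. The lower bound is Theorem 1. □

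**Remark 1.** The hypothesis holds if each equation contains an existential parameter that occurs in no other equation. Independent intervals in the right-hand side are an example.

It also holds if $G$ has rank $m$ over $\mathbb R(x)$ and all existential parameters have rank one. In that case the $w_H$ are constant and $\Sigma$ has linear shape, cf. [14]. Then $h(G)$ is the least number of equation combinations that can serve as rows of the expanded system in [10, Section 3].

## 4. General Parametric AE-Solution Sets

Where $G(x)$ loses rank, further inequalities may be needed. We first show that their least number cannot be computed. Then we give a method that comes close to it.

### 4.1. Undecidability

We use two classical results. Integer solvability of polynomial equations is undecidable [15]. First-order sentences about the reals with rational coefficients are decidable, by Tarski's theorem [16]. Facts on characteristic classes can be found in [17]. We write $\mathsf p_1$, $\mathsf w_2$ and $\mathsf e$ for the Pontryagin, Stiefel–Whitney and Euler classes. Sections *generate* a vector bundle if they span every fibre.

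Identify $\mathbb R^4$ with the quaternions. For $u=(u_0,\xi)\in\mathbb R^5$, let $\Gamma(u)$ be the real symmetric $8\times8$ matrix of the map
$$(\alpha,\beta)\mapsto(u_0\alpha+\xi\beta,\ \bar\xi\alpha-u_0\beta).$$
It is linear in $u$, and $\Gamma(u)^2=\|u\|_2^2I$. The spaces $\ker(\Gamma(u)-\|u\|_2I)$ form a bundle $\eta$ of rank 4 over $\mathbb R^5\setminus\{0\}\simeq S^4$. This is the quaternionic Hopf bundle, and $\mathsf p_1(\eta)$ is twice a generator of $H^4(S^4;\mathbb Z)$.

The next lemma is a variant of the construction in [12, Section 3], put in the algebraic form that we need.

**Lemma 3.** *From a Diophantine equation one can compute a compact rational polyhedron $X\subset\mathbb R^9$ and polynomials $\varphi\in\mathbb Q[y]$, $u\in\mathbb Q[y]^5$ with the following properties. The set $D:=\{y\in\mathbb R^9\mid\varphi(y)\ge0\}$ is compact, $\varphi>0$ on $X$, and $u$ has no zero on $D$. The bundle $E:=u^*\eta$ over $D$ satisfies:*

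1. *If the equation is solvable, then $E$ is generated by six continuous sections.*
2. *If, for some $l\ge0$, the bundle $E\oplus\mathbb R^l$ is generated over $X$ by $l+6$ continuous sections, then the equation is solvable.*

*Proof.* *The complex.* With additional unknowns, the equation becomes a system of equations of the forms $z_i+z_j=z_k$, $z_iz_j=z_k$ and $z_i=1$. Introduce $z_0$ and replace these by

$$z_0z_i+z_0z_j-z_0z_k=0,\qquad z_iz_j-z_0z_k=0,\qquad z_0z_i-z_0z_0=0. \tag{5}$$

The original equation is solvable if and only if (5) has an integer solution with $z_0^2=1$.

Take a wedge of 2-spheres, one for each unknown, with inclusions $\iota_i$. Attach a first 4-cell to the sphere of $z_0$ by the Hopf map, producing $\mathbb{CP}^2$. For each equation $Q(z)=0$ in (5), attach a 4-cell by the element of $\pi_3$ obtained from $Q$ by replacing $z_iz_j$ with the Whitehead product $[\iota_i,\iota_j]$.

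Up to renaming the unknowns, only finitely many kinds of cells occur. Fix once, for each kind, a simplicial mapping cone of a simplicial approximation of its attaching map. Gluing these cones along the triangulated wedge computes a 4-dimensional simplicial complex $X$ homotopy equivalent to our cell complex. We embed it in $\mathbb R^9$ with rational vertices on the moment curve. In homotopy arguments we identify $X$ with the cell complex.

The space $X$ is simply connected, and its integral cohomology is free. For the class $\zeta\in H^2(X;\mathbb Z)$ with coordinates $z_i$, the square $\zeta^2$ takes the value $z_0^2$ on the first 4-cell and $\pm2Q(z)$ on the cell of $Q$.

Let $\psi:X\to\mathbb R^5\setminus\{0\}$ be constant outside the first 4-cell and have degree $\pm2$ on that cell. Choose the sign so that, for $E_0:=\psi^*\eta$, the class $\mathsf p_1(E_0)$ has value $-4$ there. On the corresponding mapping cone we use one fixed piecewise linear map with rational data. Then

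$$\mathsf p_1(E_0)+4\zeta^2=0\iff z\text{ solves (5) and }z_0^2=1. \tag{6}$$

The bundle $E_0$ is trivial over the wedge of 2-spheres, so $\mathsf w_2(E_0)=0$.

*The bundle.* Suppose that $l+6$ sections generate $E_0\oplus\mathbb R^l$. Then $E_0\oplus\mathbb R^l\oplus F$ is trivial for some bundle $F$ of rank 2. This bundle is orientable and $\mathsf w_2(F)=0$, so $\mathsf e(F)=2\zeta$ for some $\zeta$. Since $\mathsf p_1(F)=\mathsf e(F)^2$, the Whitney formula and (6) give a solution.

Conversely, given a solution, let $F$ be the oriented plane bundle with Euler class $2\zeta$. Then $E_0\oplus F$ has rank 6, and its classes $\mathsf w_2$ and $\mathsf p_1$ vanish. It is trivial over the 2-spheres, so it is pulled back from the wedge of 4-spheres obtained by collapsing them. The collapse induces an isomorphism on $H^4$. Rank 6 bundles over $S^4$ are classified by $\pi_3(SO(6))=\mathbb Z$, on which $\mathsf p_1$ is injective. Hence $E_0\oplus F$ is trivial, and six sections generate $E_0$.

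*The polynomials.* Triangulate a large rational simplex containing $X$ in its interior, so that a subdivision of $X$ is a full subcomplex. This gives a bounded open star $U\supset X$ with an explicit semialgebraic retraction $\pi:U\to X$. We look for rational polynomials such that

$$\varphi>0\text{ on }X,\qquad D\subset U,\qquad u^\top(\psi\circ\pi)>0\text{ on }D.$$

They exist by the Weierstrass theorem. To make $\varphi$ negative outside a large ball, subtract a high power of a suitable multiple of $\|y\|_2^2$. The conditions are decidable, so enumeration finds such polynomials.

On $D$, the maps $u$ and $\psi\circ\pi$ are homotopic in $\mathbb R^5\setminus\{0\}$. Thus $E\cong\pi^*E_0$ and $E|_X\cong E_0$, which proves both claims. □

**Theorem 3.** *No algorithm decides, given a dependency matrix $G$ with rational coefficients and an integer $N_0$, whether $N(G)\le N_0$. This holds even if $n=12$ and the nonzero columns of $G(x)$ are linearly independent at every $x$.*

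*Proof.* Take the objects of Lemma 3. For $v=(y,s,\lambda)\in\mathbb R^{11}$, put

$$f(v):=(s^2-\varphi(y))^2+(\lambda^4-\|u(y)\|_2^2)^2,\qquad P(v):=(\Gamma(u(y))-\lambda^2I)^2+f(v)I.$$

The real zero set $V$ of $f$ is compact. It projects onto $D$, and $y\mapsto(y,\sqrt{\varphi(y)},\sqrt{\|u(y)\|_2})$ is a continuous section of this projection. The matrix $P(v)$ is positive definite off $V$, while $\ker P(v)=E_y$ on $V$.

We linearize $P$ by Higman's trick [18]. By adding one row and one column, replace an entry $\alpha+\beta\gamma$ with the block $\left(\begin{smallmatrix}\alpha&\beta\\-\gamma&1\end{smallmatrix}\right)$. This preserves the kernel up to a polynomial isomorphism. Repeating it gives an affine $a\times a$ matrix $L(v)$ that is nonsingular off $V$ and whose kernel bundle over $V$ is the pullback of $E$.

For $x=(t,v)\in\mathbb R^{12}$, define

$$T(v):=\begin{pmatrix}L(v)&-L(v)\\L(v)&-L(v)\end{pmatrix},\qquad G(x):=\begin{pmatrix}I_{2a}&tI_{2a}\\tI_{2a}-T(v)&0\end{pmatrix}.$$

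Then $m=\kappa=4a$. Since $T^2=0$,

$$\begin{pmatrix}0&tI+T\\t^2I&-(tI+T)\end{pmatrix}G=\begin{pmatrix}t^2I&0\\0&t^3I\end{pmatrix}. \tag{7}$$

So $G(x)$ is nonsingular for $t\ne0$. For $t=0$, its first $2a$ columns are independent and the others vanish.

Each row of the left factor in (7) contains an entry $\pm(t+T_{ii})$ and a nonzero entry free of $t$. Its entries are therefore coprime, and these $4a$ rows are the canonical multipliers. At $t=0$ they span

$$S_v:=\{(0,0,\theta,-\theta)\mid\theta\text{ in the row space of }L(v)\}\subset\mathbb R^{4a}.$$

We claim that $N(G)\le7a+6$ if and only if the Diophantine equation is solvable.

"Only if." Let $W$ be an exact description with at most $7a+6$ members. By Theorem 1, it contains $4a$ polynomial multiples of the canonical multipliers, and their values at $(0,v)$ lie in $S_v$. By Proposition 1, $W(0,v)$ spans $\mathbb R^{4a}$. So the remaining multipliers, at most $3a+6$ in number, generate the bundle

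$$\mathbb R^{4a}/S_v\cong\mathbb R^{3a}\oplus\ker L(v),\qquad v\in V.$$

Pull it back to $X$ along the section above. By Lemma 3, the equation is solvable.

"If." By Lemma 3, there are continuous maps $\sigma_1,\dots,\sigma_6:V\to\mathbb R^a$ whose values, together with the rows of $L(v)$, span $\mathbb R^a$. This is an open condition and $V$ is compact, so we may take the $\sigma_j$ to be polynomial. The spanning property then holds for all $v\in\mathbb R^{11}$, because $L$ is nonsingular off $V$.

At $t=0$, the left kernel of $G$ consists of the row vectors $(\zeta T,\zeta)$ with $\zeta\in\mathbb R^{2a}$. Take the following multipliers:

- the $4a$ canonical multipliers;
- the $2a$ rows of $(I_{2a},0)$;
- the $a+6$ vectors $(\zeta T,\zeta)$ with $\zeta=(0,e_i^\top)$, $i\le a$, or $\zeta=(\sigma_j^\top,0)$, $j\le6$.

For $t\ne0$, the first group is complete. For $t=0$, the second group gives (C2). The first group then supplies the kernel vectors for which $\zeta$ is a row of $T$. Together with the third group these span the left kernel, which gives (C1). By Proposition 1, we have an exact description with at most $7a+6$ members. □

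**Corollary 1.** *No algorithm constructs an exact description of least cardinality for every rational $G$. Nor is there a computable bound, in terms of $G$, on the degrees needed in such a description.*

*Proof.* The first claim is immediate. For bounded degrees, Proposition 1 expresses the existence of an exact description of a given size as a first-order sentence. A computable degree bound would therefore make $N(G)$ computable. □

**Remark 2.** Adding unknowns that do not occur in $G$ does not change $N(G)$, as one sees by setting them to zero. Hence the undecidability persists for square systems of unrestricted size.

### 4.2. Nearly minimal descriptions

Put $\nu^*(G):=\max_{x\in\mathbb R^n}\nu(G(x))$. The following proof uses induction on dimension, as in Kronecker's theorem that $n+1$ equations define any algebraic set.

**Theorem 4.** *Every dependency matrix satisfies*

$$\nu^*(G)\le N(G)\le(n+1)\,\nu^*(G).$$

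*For rational $G$, an algorithm constructs an exact description with rational coefficients and at most $(n+1)\nu^*(G)\le(n+1)N(G)$ members.*

*Proof.* The lower bound follows from Proposition 1. For the upper bound, let $\mathbb F$ be the field generated by the coefficients of $G$. We maintain an ideal $J\subseteq\mathbb F[x]$ such that the multipliers found so far are complete outside the real zero set of $J$. Initially $J=(0)$.

Let $\mathfrak p_1,\dots,\mathfrak p_s$ be the minimal primes over $J$. Choose $f_i\notin\mathfrak p_i$ that lies in all the other $\mathfrak p_j$ and is divisible by every minor of $G$ not in $\mathfrak p_i$. Let $Y_i$ be the set of real zeros of $\mathfrak p_i$ at which $f_i\ne0$. At a point of $Y_i$, a minor vanishes if and only if it belongs to $\mathfrak p_i$.

Suppose that $Y_i\ne\emptyset$. Then the rank $\rho$ of $G(x)$ and the supports of its elementary vectors are constant on $Y_i$. Fix a nonsingular submatrix of order $\rho$. Cramer's rule gives $m-\rho$ polynomial vectors that form a basis of the left kernel throughout $Y_i$. For each elementary support, choose $\rho-1$ independent columns outside it. Their signed maximal minors in the $\rho$ fixed rows, padded by zeros, give a multiplier for that support.

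In this way we obtain at most $\nu^*(G)$ multipliers $w_{i1},w_{i2},\dots$ that are complete throughout $Y_i$. Pad these lists by zero vectors to a common length, using only zero vectors if $Y_i=\emptyset$. Add the multipliers

$$w_j:=\sum_{i=1}^sf_iw_{ij}.$$

On $Y_i$ we have $w_j=f_iw_{ij}$, so they are complete on every $Y_i$.

Now replace $J$ by $J+(f_1+\dots+f_s)$. A real zero of the old ideal that is not a zero of the new one lies in some $Y_i$, so the invariant is preserved. The sum $f_1+\dots+f_s$ lies in no $\mathfrak p_i$, so the dimension of $J$ decreases. After at most $n+1$ rounds, $J=\mathbb F[x]$.

For $\mathbb F=\mathbb Q$, all steps are effective by prime decomposition [19] and Tarski's theorem. □

**Proposition 3.** *For every $n$, the supremum of $N(G)/\nu^*(G)$ equals $n+1$.*

*Proof.* Let $m>n$, and let $B$ be an $m\times2m$ Cauchy matrix, so that all its minors are nonzero. Put $G(x):=\operatorname{Diag}(x_1,\dots,x_n,1,\dots,1)B$. If exactly $j$ coordinates of $x$ vanish, then $G(x)$ has rank $m-j$ and $\binom{2m}{m-j-1}$ elementary supports. Thus $\nu^*(G)\le n+\binom{2m}{m-1}$.

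For $0\le j\le n$, let $\Lambda_j:=\{x\mid x_1=\dots=x_j=0\}$. At generic points of $\Lambda_j$, the row space of $G(x)$ is spanned by the rows $B_{i*}$ with $i>j$. Let $c=\sum_{i>j}\beta_iB_{i*}$ be one of its elementary vectors. An exact description is finite, so one of its members $w$ serves for $c$ on a Zariski dense subset of $\Lambda_j$. Hence $w^\top G=fc$ on all of $\Lambda_j$, for a nonzero polynomial $f$ on $\Lambda_j$.

Suppose that $j<n$. The vector $c$ has $m-j-1$ zeros, so $\beta_{j+1}\ne0$; otherwise a minor of $B$ would vanish. Comparing coefficients of $B_{j+1,*}$ shows that $x_{j+1}$ divides $f$. Therefore $w^\top G=0$ on $\Lambda_{j+1}$.

It follows that different levels $j$, and different supports on one level, need different multipliers. So $N(G)\ge\sum_{j=0}^n\binom{2m}{m-j-1}$. Let $m\to\infty$. □

## 5. Fixed Parameter Box

We now fix the system and the box, and ask only that $\Sigma_W=\Sigma$ for these data. First we show that, for narrow intervals around a generic midpoint solution, all canonical inequalities are needed at once.

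**Proposition 4.** *Let $m=n$ and $\mathcal A=\emptyset$, let $G$ have rank $m$ over $\mathbb R(x)$, and let $A(p^c)$ be nonsingular. Suppose that no nonzero minor of $G$ vanishes at $x^c:=A(p^c)^{-1}b(p^c)$. If all radii are multiplied by a sufficiently small $\tau>0$, then omitting any member of $W^*$ enlarges the interior of the described set.*

*Proof.* Rescale the parameters so that the radii equal $\tau$. The vectors $w_H(x^c)^\top G(x^c)$ are elementary and have distinct supports. For one of them, say $c$, consider $x:=x^c+\tau(1+\varepsilon)A(p^c)^{-1}r_c$. Then $r(x)=\tau(1+\varepsilon)r_c$.

Fix a small $\varepsilon>0$, divide (3) by $\tau$, and let $\tau\to0$. By Lemma 1 and continuity, the inequality belonging to $c$ fails at $x$, and all the others hold strictly. □

In the worst case, multipliers designed for the box save nothing.

**Proposition 5.** *Let $B$ be a constant matrix of full row rank with columns $B_k$. Consider the united solution set of*

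$$\sum_k(p_kt_k+p_k't_k')B_k=y,\qquad p_k,p_k'\in[0,1],$$

*in the unknowns $t,t',y$. The least cardinality of a set $W$ with $\Sigma_W=\Sigma$ is $h(B)$. For an $m\times2m$ Cauchy matrix it equals $\binom{2m}{m-1}$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, let $\bar w\ne0$ denote the part of lowest degree in $y$ of a nonzero multiplier $w$. Given a hyperplane $H$ of $B$, let $O$ be the nonempty open set defined by

$$t_k>0>t_k'\ \ (k\in H),\qquad t_kw_H^\top B_k>0,\ \ t_k'w_H^\top B_k>0\ \ (k\notin H),\qquad w_H^\top y<0.$$

For $(t,t',y)\in O$ and $\varepsilon>0$, the point $(t,t',\varepsilon y)$ is not a solution. So some $w\in W$ violates (3) for arbitrarily small $\varepsilon$. Passing to the lowest order in $\varepsilon$ gives

$$\Big|\sum_k(t_k+t_k')\bar w^\top B_k\Big|\ge\sum_k(|t_k|+|t_k'|)\,|\bar w^\top B_k|.$$

This forces $\bar w^\top B_k=0$ for all $k\in H$. Finitely many proper algebraic sets cannot cover $O$, so some $\bar w$ is identically a multiple of $w_H$. Different hyperplanes thus need different multipliers. □

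With both quantifiers present, the fixed-box problem is undecidable.

**Theorem 5.** *No algorithm decides, for a system (1) with rational data, given quantifiers and a given box, whether $\Sigma_{\{w\}}=\Sigma$ for some multiplier $w$. This holds even if $m=49$, $n=10$ and all parameters have rank one.*

*Proof.* Take the objects of Lemma 3, rescaled so that $\|y\|_1\le1/2$ on $D$. Let $x=(y,s)\in\mathbb R^{10}$, and write a multiplier as $(w_0,\omega)$, where $\omega\in\mathbb R^{48}$ is viewed as an $8\times6$ matrix. We use $A_0=0$, $b_0=0$ and parameters in $[-1,1]$.

A parameter with $g_k(x)=\ell(x)d$ contributes $\pm|\ell(x)||d^\top w|$ to the difference of the two sides of (3). The sign is determined by its quantifier. We can therefore arrange that (3) reads

$$|w_0|\Phi(x)+\Psi(x,\omega)\le0.$$

Here $\Psi$ is any finite sum of terms $\pm|\ell(x)||d^\top\omega|$, and

$$\Phi(x):=\|y\|_1+|s|+|s-6|-|s-3|-\tfrac72=\|y\|_1+\min\{|s|,|s-6|\}-\tfrac12.$$

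The set $\{\Phi\le0\}$ consists of two cross-polytopes, $C_0$ centered at the origin and $C_1$ centered at $(0,6)$.

Let $\mathcal B\supset C_0$ be the Euclidean unit ball. Let $S$ be the sphere of matrices $\omega$ with Frobenius norm 2. For $y\in D$, let $\Pi(y)$ be the orthogonal projector onto $E_y$. Define

$$\begin{aligned}\mathcal P&:=\{(x,\omega)\in\mathcal B\times S\mid\varphi(y)\le0,\text{ or }y\in D\text{ and }\omega\omega^\top=\Pi(y)\},\\ \mathcal Q&:=(C_1\times S)\cup\{((y,0),\omega)\mid y\in X,\ \omega\in S,\ \operatorname{rank}\Pi(y)\omega<4\}.\end{aligned}$$

These sets are compact, semialgebraic, disjoint and invariant under $\omega\mapsto-\omega$.

On a compact set, the functions $|\ell(x)|$ span a dense subspace of the continuous functions. Indeed, the closure of their span contains all exponentials of linear forms. The functions $|d^\top\omega|$ span a dense subspace of the even continuous functions on $S$, by injectivity of the cosine transform [20, Section 3.5]. Hence some $\Psi$ with rational data is positive on $\mathcal P$ and negative on $\mathcal Q$. Enumeration and Tarski's theorem find one. The projection of $\mathcal P$ is all of $\mathcal B$, so (4) gives $\Sigma=C_1$.

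Suppose that $(w_0,\omega)$ describes $\Sigma$. For $y\in X$, we have $\Phi(y,0)\le0$ and $(y,0)\notin\Sigma$, so $\Psi((y,0),\omega(y,0))>0$. By the definition of $\mathcal Q$, the six columns of $\Pi(y)\omega(y,0)$ generate $E$ over $X$. Thus the Diophantine equation is solvable.

Conversely, suppose that it is solvable. Let the columns of $\omega_1(y)$ generate $E$ over $D$. Then $\omega:=(\omega_1\omega_1^\top+I-\Pi)^{-1/2}\omega_1$ satisfies $\omega\omega^\top=\Pi$. This map $D\to S$ extends continuously to $\mathbb R^9$, since $9\le\dim S$ [21, Chapter VI]. Approximating it, we obtain a polynomial $\omega$ with $\Psi(x,\omega(x))>0$ on $\mathcal B$.

Let $\chi$ be the product of all the functions $\pm y_1\pm\dots\pm y_9\pm(s-6)-\frac12$. It has no zero on $\mathcal B$. At each point outside $\mathcal B\cup C_1$, we have $\Phi>0$, and either $\Phi\ge1/2$ or $\Phi$ equals one of the factors of $\chi$. So $|\chi|/\Phi$ is bounded there by a polynomial.

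Put $w_0:=(2\|x\|_2^2)^l$. For large $l$,

$$|w_0|\Phi(x)+|\chi(x)|\,\Psi(x,\omega(x))>0\qquad\text{for all }x\notin C_1.$$

On $C_0$ this holds because $|w_0|\le2^{-l}$. On $\mathcal B\setminus C_0$ both terms are nonnegative and the second is positive. Outside $\mathcal B\cup C_1$ the first term dominates. Hence the multiplier $(w_0,\chi\omega)$ describes $\Sigma$. □

In this construction the set $\Sigma$ is always the same polytope. The least number of inequalities (3) thus depends on the system and not only on its solution set.

## 6. Examples

**Example 1.** Consider the united solution set for a symmetric $n\times n$ interval matrix and an independent interval right-hand side. Up to sign, the columns of $G$ are $x_je_i+x_ie_j$ for $i<j$, together with $x_ie_i$ and $e_i$. Theorem 2 applies.

Write $w_i=\sigma_ix_i$ over $\mathbb R(x)$. Orthogonality to these columns means $\sigma_i+\sigma_j=0$ or $\sigma_i=0$. The equations satisfied by $\sigma$ determine it up to a factor exactly when they connect its support. So the canonical multipliers are the $e_i$ and the vectors $\operatorname{Diag}(x)\sigma$, where $\sigma\in\{0,\pm1\}^n$ contains both signs and is taken up to sign. Hence

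$$N(G)=n+\tfrac12(3^n-2^{n+1}+1).$$

For skew-symmetric matrices, the equations are $\sigma_i=\sigma_j$ or $\sigma_i=0$. Each nonempty support gives one multiplier, so $N(G)=2^n-1$.

These are the sizes of the descriptions in [7] and [6], respectively, including the $n$ Oettli–Prager inequalities. Neither can be shortened within the form (3), even if only the interior is required.

**Example 2.** Consider the united solution set for a circulant matrix and an independent right-hand side. Here $G=(C(x),-I)$, where $C(x)_{ik}=x_{i-k}$ with indices modulo $n$.

Every minor of $C(x)$ is a nonzero polynomial, by an argument known from work on Snevily's conjecture [22]. Choose a variable occurring in the submatrix. It occurs at most once in each row and column, so the coefficient of its highest possible power is, up to sign, a smaller minor. Induction finishes the argument.

Thus any $n$ columns of $G$ are independent, and $N(G)=\binom{2n}{n-1}$.

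**Example 3** ([10, Example 6]). In Okumura's resistive network, the conductances $p_1,\dots,p_5$ join five nodes to the ground, and $p_6,\dots,p_9$ join consecutive nodes. All parameters have rank one, with directions $e_i$ and $e_i-e_{i+1}$. The canonical multipliers are $e_i+\dots+e_j$ for $1\le i\le j\le5$. The minimal exact description consists of the 15 inequalities

$$\Big|\sum_{l=i}^jr_l(x)\Big|\le\sum_{l=i}^jp_l^\Delta|x_l|+p_{4+i}^\Delta|x_{i-1}-x_i|+p_{5+j}^\Delta|x_j-x_{j+1}|,$$

where the terms involving $x_0$ or $x_6$ are omitted.

The expanded system printed in [10] also has 15 rows, and twelve of them are canonical. Rows 11, 14 and 15 have the multipliers $(-1,-1,-1,1,0)$, $(0,-1,-1,-1,1)$ and $(1,1,1,-1,1)$. By Theorem 1, that list is not valid for all boxes. These rows should be replaced by the sums of equations 1–4, 2–5 and 1–5.

**Example 4.** Let $A(p)=\left(\begin{smallmatrix}p_1&p_2\\-p_2&p_1\end{smallmatrix}\right)$ with existential parameters, and let $b$ be constant. The canonical multipliers are $(x_2,-x_1)^\top$ and $(x_1,x_2)^\top$, and they form a minimal inner description. Both vanish at the origin, where $G=0$. An exact description therefore needs two more multipliers, and $e_1,e_2$ suffice. So $h(G)=2$ and $N(G)=4$.

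## 7. Conclusion

We have answered the question of [10] for descriptions of the form (3) that are valid for all interval data. For inner estimation the answer is positive. After the reduction of Proposition 2, the minimal set consists of the canonical inequalities and is unique up to polynomial factors. Under the rank condition of Theorem 2, the same set is exact. For exact descriptions of arbitrary systems the answer is negative, since no algorithm obtains a minimal set. For rational data, a set at most $n+1$ times larger can always be constructed.

We make no claim of efficiency for the algorithm of Theorem 4. Proposition 3 shows that the factor $n+1$ is optimal relative to the bound $\nu^*(G)$, but another algorithm might approximate $N(G)$ more closely. Theorem 5 uses both quantifiers, and we do not know whether the minimum is computable for united solution sets with a fixed box.
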